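# One Private Algorithm for Every KL Modulus: Adaptivity and Tight Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider empirical risk minimization under $\rho$-zero-concentrated differential privacy (zCDP) for $L_0$-Lipschitz, $L_1$-smooth losses whose empirical risk satisfies the $(\gamma,\kappa)$-Kurdyka-Łojasiewicz (KL) condition with $\kappa\in[1,2]$. Write $\alpha\approx\sqrt d/(n\sqrt\rho)$, and let $Q=\gamma^\kappa L_1/L_0^{2-\kappa}$ be the condition number. Menart, Ullah, Arora, Bassily and Guzmán obtained excess risk $\tilde O((\gamma L_0\alpha\sqrt{1+Q})^\kappa)$ for known KL parameters, and the slower exponent $2\kappa/(4-\kappa)$ for unknown ones. We give an efficient algorithm that is not told $\gamma$, $\kappa$ or the initial gap, and has excess risk
$$O\Big((\gamma L_0)^\kappa\big[\alpha+(Q\alpha^2)^{1/(3-\kappa)}\big]^\kappa\Big).$$
No logarithmic factor is lost when $d\ge\log(1+Q)$, or when the first term dominates. The first term is necessary for all zCDP algorithms. The second is necessary for algorithms that make subexponentially many queries at private points, provided $d\gtrsim\log(1/\alpha)$ and the bracket is polynomially small in $\alpha$. Both bounds extend to every nondecreasing KL modulus of at most quadratic growth, and the same algorithm is optimal in this sense for all of them simultaneously.

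## 1 Introduction

Gradient methods can find global minima of a non-convex function when a small gradient certifies a small excess value. The standard form of this property is the $(\gamma,\kappa)$-KL condition [Kur98],
$$F(w)-\inf F\le\gamma^\kappa\|\nabla F(w)\|^\kappa .$$
The case $\kappa=2$ is the Polyak-Łojasiewicz (PL) condition [Pol63]. Smaller exponents allow flatter minima.

When $F$ is the empirical risk of sensitive data, we also want the optimizer to be differentially private. Menart et al. [MUA+24] showed that the KL condition then gives excess risk $\tilde O((\sqrt d/(n\sqrt\rho))^\kappa)$, which is nearly optimal in $n$, $d$ and $\rho$.

Their main theorem leaves two questions. First, its algorithm takes $\gamma$ and $\kappa$ as input, although these are properties of the private dataset. Their adaptive alternative has exponent $2\kappa/(4-\kappa)$, which is worse for every $\kappa<2$. Second, their upper and lower bounds differ by logarithms and by a power of the condition number. We show that adaptivity costs nothing. We also determine the dependence on the condition number for algorithms with private query points.

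### 1.1 Contributions

Our main result (Theorem 1) is a single algorithm that adapts to any inequality $F(w)-\inf F\le\Phi(\|\nabla F(w)\|)$ in which $\Phi(g)$ is nondecreasing and $\Phi(g)/g^2$ is nonincreasing. The table treats $\Phi(g)=(\gamma g)^\kappa$ with $Q\ge1$. An entry $x$ means excess risk $(\gamma L_0x)^\kappa$, with logarithms omitted.

| Method | Uses $\gamma,\kappa$ | $x$ |
|---|---|---|
| [MUA+24, Theorem 1] | yes | $(Q\alpha^2)^{1/2}$ |
| [MUA+24, Section 5], problem constants omitted | no | $\alpha^{2/(4-\kappa)}+(n\sqrt\rho)^{-1/2}$ |
| [LUW24, Corollary 6.3] with the KL inequality | yes | $\alpha+(Q\alpha^2)^{(\kappa+2)/6}$ |
| Corollary 1 | no | $\alpha+(Q\alpha^2)^{1/(3-\kappa)}$ |

For $\kappa>1$ we have $\frac1{3-\kappa}>\frac{\kappa+2}6>\frac12$, so our rate improves even on the methods that know the parameters.

Theorem 2 shows that the term $\alpha$ is necessary for all zCDP algorithms. Our algorithm is therefore minimax optimal up to a constant whenever $1\le Q\le\alpha^{1-\kappa}$. Theorem 3 matches the full rate, for every modulus, among algorithms with private queries. For such algorithms the factor $\sqrt Q$ in [MUA+24] cannot be removed at $\kappa=1$. We do not settle whether the second term is necessary when only the output must be private.

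### 1.2 Related Work

Optimal rates for private convex ERM are due to [BST14], and the PL case was studied in [WYX17]. The algorithms of [ALD21] adapt to an unknown growth exponent, but require convexity. Closest to our work are [MUA+24] and [LUW24]. The latter uses the former as a warm start under approximate differential privacy, and already obtains a leading term free of $Q$ for $\kappa>1$.

Our algorithm builds on several known ideas. It uses the Spider estimator [FLLZ18], and variance reduction was applied privately in [ABG+23, TC22]. Resetting the estimator according to distance travelled appears in [GLOT23]. Gradient thresholds, noise proportional to the gradient, and stopping when the budget runs out all appear in [MUA+24]. Restarted variance reduction under the KL condition was analyzed without privacy in [FEHK22].

Our lower bounds use zCDP packing [BS16], chains of hidden vectors [CDHS20], and the device of revealing progress through a small fraction of the samples [ACD+23]. Charging $\Omega(d)$ information per hidden vector was used for convex problems with private oracles in [MN25]. Non-private lower bounds under PL and KL conditions appear in [YFL23, MKT26]. As in [MKT26], our hard instances satisfy the KL inequality on the initial sublevel set.

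## 2 Preliminaries

**Empirical Risk Minimization.** For $S=(x_1,\dots,x_n)$, let $F(w)=\frac1n\sum_if(w;x_i)$ on $\mathbb R^d$, and let $\Delta(w)=F(w)-\inf F$. We are given a starting point $w_0$. The loss is $L_0$-Lipschitz and $L_1$-smooth on a set if every $\nabla f(\cdot;x)$ has norm at most $L_0$ and is $L_1$-Lipschitz there. We write $\mathcal B_B(w)$ for the closed ball of radius $B$ around $w$, $\mathrm{clip}_r$ for projection onto $\mathcal B_r(0)$, and $\log_+=\max\{\log,0\}$.

**KL Condition.** We allow a general function in place of the monomial.

**Definition 1.** A *modulus* is a nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$ such that $\Phi(g)/g^2$ is positive and nonincreasing on $(0,\infty)$. The function $F$ is $\Phi$-KL on a set if $\Delta(w)\le\Phi(\|\nabla F(w)\|)$ there. The condition number is $Q=L_1\Phi(L_0)/L_0^2$.

Examples include positive constants and $(\gamma g)^\kappa$ for $0<\kappa\le2$, as well as their sums, minima and maxima. Every modulus is continuous on $(0,\infty)$, and for $g,\lambda>0$ it satisfies
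$$\min\{1,\lambda^2\}\,\Phi(g)\le\Phi(\lambda g)\le\max\{1,\lambda^2\}\,\Phi(g).\tag{1}$$

**Critical Gradient Norm.** For a failure probability $\beta\in(0,1)$, put
$$\bar d=d+\log(1/\beta),\qquad \alpha=\frac{\sqrt{\bar d}}{n\sqrt\rho},\qquad \psi(g)=\frac{\alpha^2L_0^2}{g^2}\Big(1+\frac{L_1\Phi(g)}{L_0g}\Big).$$
The function $g\psi(g)$ is decreasing. Hence there is a unique $g_*$ with $\psi(g_*)=1$, and $g_*\ge\alpha L_0$.

For $\Phi(g)=(\gamma g)^\kappa$, the ratio $x=g_*/L_0$ solves $\alpha^2/x^2+Q\alpha^2/x^{3-\kappa}=1$. Therefore
$$\max\{\alpha,\xi\}\le g_*/L_0\le2\max\{\alpha,\xi\},\qquad \xi:=(Q\alpha^2)^{1/(3-\kappa)}.\tag{2}$$

**Differential Privacy.** An algorithm $\mathcal A$ is $\rho$-zCDP if $D_p(\mathcal A(S)\|\mathcal A(S'))\le p\rho$ for every Rényi order $p>1$ and all $S,S'$ differing in one point. We use three facts.

1. Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP [BS16].
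2. Suppose a bounded number of mechanisms are run in sequence, each with a zCDP parameter determined by the earlier outputs. If these parameters always sum to at most $\rho$, the sequence is $\rho$-zCDP [FZ21, Theorem 3.1].
3. If $\mathcal A$ is $\rho$-zCDP and $S,S'$ differ in $m$ points, then $D_2(\mathcal A(S)\|\mathcal A(S'))\le2m^2\rho$ [BS16]. By Cauchy-Schwarz, every event $\mathcal E$ then satisfies
$$\Pr[\mathcal A(S)\in\mathcal E]\le e^{m^2\rho}\Pr[\mathcal A(S')\in\mathcal E]^{1/2}.\tag{3}$$

**Definition 2.** An algorithm has *$\rho$-private queries* if two conditions hold. It accesses the loss and data only through the oracle $w\mapsto(f(w;x_i),\nabla f(w;x_i))_{i\le n}$. For every $L_0$-Lipschitz, $L_1$-smooth loss, its list of query points is $\rho$-zCDP. The output counts as the last query.

This class includes noisy gradient descent and the private Spider methods cited above.

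## 3 Adaptive Algorithm for Every KL Modulus

**Algorithm 1: Threshold-Halving Spider**

*Input:* $S$, $\rho$, $\beta$, $w_0$, $L_0$, $L_1$. For a threshold $g$, define
$$z_g=\frac g{\alpha L_0},\quad D_g=\bar d+3\log_+z_g,\quad\sigma_g^2=\frac{g^2}{512D_g},\quad\rho_g=\frac{3L_0^2}{n^2\sigma_g^2},\quad M_g=\frac{L_0}g.$$
Set $g=L_0/2$ and $w=\bar w=w_0$, with budget $\rho$. Repeat the following *round*.

1. If the remaining budget is less than $\rho_g$, return $\bar w$. Otherwise deduct $\rho_g$.
2. Set $\hat\nabla=\frac1n\sum_i\mathrm{clip}_{L_0}(\nabla f(w;x_i))+\mathcal N(0,\sigma_g^2I)$.
3. Do the following $M_g$ times.
   - If $\|\hat\nabla\|<g$, set $\bar w\leftarrow w$ and $g\leftarrow g/2$, and end the round.
   - Set $w'=w-\frac g{8L_1}\hat\nabla/\|\hat\nabla\|$.
   - Set $\hat\nabla\leftarrow\hat\nabla+\frac1n\sum_i\mathrm{clip}_{g/8}\big(\nabla f(w';x_i)-\nabla f(w;x_i)\big)+\mathcal N\big(0,\frac{\sigma_g^2}{M_g}I\big)$, and then $w\leftarrow w'$.

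**Algorithm Overview.** In KL Spider [MUA+24], the round lengths, thresholds and budget split are computed from $\gamma$ and $\kappa$. Here a *full* round, meaning one that takes all $M_g$ steps, always travels distance $L_0/(8L_1)$. The threshold falls only when the observed gradient does.

The KL condition enters only in the analysis, where it limits the distance travelled at each threshold. The budget spent at threshold $g$ is then roughly $\rho\psi(g)$ at most. These bounds grow geometrically as $g$ halves, so the last threshold dominates their sum.

Let $\mathcal G=\{2^{-k}L_0:k\ge1,\ 2^{-k}\ge\alpha\}$.

**Theorem 1.** *For every loss, Algorithm 1 and its list of queries are $\rho$-zCDP, and it makes at most $1+\alpha^{-2}$ queries.*

*Let $\Phi$ be any modulus and put $B=18\sum_{g\in\mathcal G}\Phi(g)/g$. Suppose the loss is $L_0$-Lipschitz and $L_1$-smooth on $\mathcal B_B(w_0)$, and $F$ is $\Phi$-KL on $\mathcal S=\mathcal B_B(w_0)\cap\{F\le F(w_0)\}$. Then with probability at least $1-\beta$, we have $\bar w\in\mathcal S$ and*
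$$\|\nabla F(\bar w)\|=O(\chi g_*),\qquad\Delta(\bar w)=O\big(\Phi(\chi g_*)\big),\qquad\text{where }\ \chi=1+\frac{\log(g_*/(\alpha L_0))}{\bar d}.$$
*The implied constants are absolute.*

**Corollary 1.** *Let $\kappa\in[1,2]$, and let $F_0>0$ be any upper bound on $\Delta(w_0)$. There is $B=\tilde O(\gamma F_0^{1-1/\kappa})$ such that the following holds. If the Lipschitz, smoothness and $(\gamma,\kappa)$-KL conditions hold on $\mathcal B_B(w_0)$, then with probability at least $1-\beta$,*
$$\Delta(\bar w)=O\bigg((\gamma L_0)^\kappa\Big[\alpha+\Big(1+\frac{\log(1+Q)}{\bar d}\Big)(Q\alpha^2)^{\frac1{3-\kappa}}\Big]^\kappa\bigg).$$

The radius is of no larger order than in [MUA+24, Theorem 1]. The privacy proof, query count and corollary are deferred to Appendix A.

**Convergence Proof for Algorithm 1.** The definitions give
$$\rho_g=1536\,\rho\,\frac{D_g}{\bar d}\,z_g^{-2}.\tag{4}$$
So at most $z_g^2/1536$ rounds are run at threshold $g$, and none are run unless $g\in\mathcal G$. We first control the noise.

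**Lemma 1.** *With probability at least $1-\beta$, in every round, every partial sum of the round's noise vectors has norm at most $g/8$.*

*Proof.* Sample in advance the $M_g+1$ noise vectors for each of the $\lfloor z_g^2/1536\rfloor$ possible rounds at each $g\in\mathcal G$. Within one round, the partial sums $X_t$ form a martingale whose last term has law $\mathcal N(0,2\sigma_g^2I)$. The submartingale $\exp(\|X_t\|^2/(8\sigma_g^2))$ therefore has final expectation $2^{d/2}$. Doob's inequality gives
$$\Pr[\max_t\|X_t\|>g/8]\le2^{d/2}e^{-D_g}\le\beta z_g^{-3}.$$
The total failure probability is at most $\sum_{g\in\mathcal G}\beta/(1536z_g)\le\beta$. ∎

The next lemma keeps the algorithm inside the KL region and limits the number of rounds. The *trajectory* is the polygonal path through the iterates.

**Lemma 2.** *On the event of Lemma 1, the trajectory stays in $\mathcal S$. The point at which threshold $g$ begins has gradient norm at most $3g$. The length travelled at threshold $g$ is at most $12\Phi(g)/g$.*

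*Proof.* If $\mathcal G$ is empty, no step is taken and the claims are immediate. Otherwise, consider the trajectory up to the first time, if any, that it reaches distance $B$ from $w_0$.

On this portion clipping has no effect, so the gradient differences telescope. Hence $\|\hat\nabla-\nabla F(w)\|\le g/8$ at each iterate. By smoothness, $\|\hat\nabla-\nabla F(y)\|\le g/4$ at every point $y$ of the next step that lies in this portion. Steps are taken only when $\|\hat\nabla\|\ge g$, so $F$ decreases by at least $3g/4$ per unit length. In particular, the portion lies in $\mathcal S$.

The first threshold begins with gradient norm at most $L_0=2g$. A later threshold $g$ begins when the test succeeds at $2g$, so the gradient norm is then at most $2g+2g/8\le3g$. The excess risk at that point is at most $\Phi(3g)\le9\Phi(g)$. Dividing by $3g/4$ gives the length bound.

The portion thus has total length at most $12\sum_{g\in\mathcal G}\Phi(g)/g<B$. It never reaches distance $B$, and so it is the whole trajectory. ∎

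*Proof of Theorem 1.* Condition on the event of Lemma 1, and let $\bar g$ be the final threshold. The output is the point at which $\bar g$ began. By Lemma 2, $\bar w\in\mathcal S$ and $\|\nabla F(\bar w)\|\le3\bar g$. By the KL inequality and (1), it suffices to prove $\bar g=O(\chi g_*)$. Write $\bar g=\lambda g_*$. We may assume $\lambda\ge1$.

A full round has length $L_0/(8L_1)$, so there are at most $96L_1\Phi(g)/(L_0g)$ full rounds at threshold $g$. Each threshold has one further round. For $g>\bar g$ it is the round that halves $g$, and for $\bar g$ it is the round the algorithm could not afford. Together these rounds exceed the budget, so (4) gives
$$\rho<\sum_{g\ge\bar g}\rho_g\Big(1+\frac{96L_1\Phi(g)}{L_0g}\Big)\le C\rho\sum_{j\ge0}\frac{D_{2^j\bar g}}{\bar d}\,\psi(2^j\bar g),\qquad C=96\cdot1536.$$
Since $g\psi(g)$ decreases and $\psi(g_*)=1$, we have $\psi(2^j\bar g)\le2^{-j}/\lambda$. Also $D_{2^j\bar g}/\bar d\le3(\chi+\log\lambda+j)$. Summing over $j$ yields
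$$\lambda<6C(\chi+\log\lambda+1).$$
As $\chi\ge1$, this forces $\lambda=O(\chi)$. ∎

### 3.1 Guarantees without the KL Condition

The constant modulus $\Phi\equiv F_0$ is valid on the initial sublevel set whenever $\Delta(w_0)\le F_0$. For any Lipschitz, smooth loss with such a gap, Theorem 1 therefore gives
$$\|\nabla F(\bar w)\|=O\Big(\chi\big[\alpha L_0+(F_0L_0L_1\alpha^2)^{1/3}\big]\Big).$$
This is the $\alpha^{2/3}$ rate of [ABG+23], obtained without knowing $F_0$. The adaptive method of [MUA+24] has worst-case rate $\alpha^{1/2}$ in this setting.

## 4 Lower Bounds

Throughout this section, $\beta=1/4$, so that $d\le\bar d\le3d$. We assume $\rho\le d$ and $\alpha\le1$, and fix a modulus $\Phi$ with $Q\ge1$.

An *instance* is a loss and dataset such that the loss is $L_0$-Lipschitz and $L_1$-smooth on $\mathbb R^d$, and $F$ is $\Phi$-KL on $\{F\le F(0)\}$. Theorem 1 applies to every instance, with $w_0=0$. The algorithms below may know $\Phi$.

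**Theorem 2.** *For every $\rho$-zCDP algorithm, there is an instance on which its excess risk is $\Omega(\Phi(\alpha L_0))$ with probability at least $1/2$.*

The proof is a packing argument, given in Appendix B.1. Our main lower bound captures the remaining term.

**Theorem 3.** *For every $a\in(0,1]$ there are $c_a,C_a>0$ such that the following holds when $d\ge C_a\log(2/\alpha)$. For every algorithm that makes at most $2^{c_ad}$ queries and has $\rho$-private queries, there is an instance on which, with probability at least $1/2$, its excess risk is at least*
$$c_a\,\Phi\big(\min\{g_*,\alpha^aL_0\}\big).$$

Suppose $g_*\le\alpha^aL_0$ and $d$ is at least a large enough multiple of $\log(2/\alpha)$. Then Algorithm 1 belongs to this class and has $\chi=O(1)$. The optimal excess risk in the class is thus $\Theta(\Phi(g_*))$, with constants depending only on $a$. Algorithm 1 attains it for all such $\Phi$ at once.

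The hard instance hides about $T$ random vectors, which we call *keys*. Any accurate algorithm must query near a constant fraction of them, and only $m$ data points indicate where those keys lie. Without these points, finding the keys has probability $e^{-\Omega(dT)}$. Group privacy then forces $m^2\rho\gtrsim dT$. The difficulty is to exclude all spurious stationary points while keeping the Lipschitz constant much smaller than $T$. The next lemma, proved in Appendix B.2, does both.

**Lemma 3.** *For each integer $J\ge2$ there is $K\ge1$ with the following property. Let $\Lambda\ge K$ be an integer, let $T=\Lambda^{J+1}$, and suppose $d'=\lfloor(d-1)/(2J+2)\rfloor\ge1$. Then there exist:*

- *a directed graph on at most $2T$ keys, with a root $o$ and subsets $\mathcal P,\mathcal L$, where $|\mathcal P|\ge T/4$;*
- *independent random vectors $u=(u_\nu)$, one per key, and regions $\mathcal R_\nu\subset\mathbb R^d$ determined by $u_\nu$;*
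- *functions $G_0,H$ on $\mathbb R^d$ determined by $u$, and an operation of erasing keys that removes all dependence on their vectors.*

*Put $G=G_0+H$, and say that $w$ hits $\nu$ if $w\in\mathcal R_\nu$. These objects satisfy:*

**(a)** *$G_0$ is $K\Lambda$-Lipschitz and $K\Lambda$-smooth. $H$ is $K$-Lipschitz and $K$-smooth.*

**(b)** *On $\{G\le G(0)\}$, we have $G-\min G\le KT\min\{1,\|\nabla G\|^2\}$.*

**(c)** *If $G(w)-\min G<T$, then $w$ hits a key in $\mathcal L$. Every directed path from $o$ to $\mathcal L$ contains all of $\mathcal P$.*

**(d)** *A fixed point hits a given key with probability at most $2^{-d'}$.*

**(e)** *If $\nu\ne o$ and $w$ hits neither $\nu$ nor an in-neighbor of $\nu$, then erasing $\nu$ changes neither $G_0$ nor $H$ near $w$. Erasing any set of keys in $\mathcal P$ that $w$ does not hit leaves $G_0$ unchanged near $w$.*

*Proof of Theorem 3.* Let $J=\lceil2/a\rceil$ and take $K$ from Lemma 3. Put $g_a=\min\{g_*,\alpha^aL_0\}$ and $z=g_a/(\alpha L_0)\in[1,1/\alpha]$. We will choose a small $\lambda\le1/(2K)$ and then a large $z_0\ge2$, both depending only on $a$. If $z\le z_0$, the result follows from Theorem 2 and (1). So assume $z>z_0$.

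*The instance.* Set
$$g=\lambda g_a,\quad\Lambda=\Big\lfloor\Big(\frac{\lambda z^2}{2K}\Big)^{\frac1{J+1}}\Big\rfloor,\quad T=\Lambda^{J+1},\quad R=\frac{\Phi(g)}{KTg},\quad m=\Big\lceil\frac{2Kgn}{L_0}\Big\rceil\le n.$$
For large $z_0$ we have $\Lambda\ge K$. On the data domain $\{0,1\}$, define
$$f(w;x)=gR\Big(G_0(w/R)+x\,\frac nm\,H(w/R)\Big).$$
Let $S_1$ consist of $m$ ones and $n-m$ zeros, and let $S_0$ consist of $n$ zeros. On $S_1$ the empirical risk is $F(w)=gR\,G(w/R)$.

We have $\Lambda\le z^{2/(J+1)}\le\alpha^{-a}$, so $Kg\Lambda\le K\lambda L_0\le L_0/2$. Also $Kgn/m\le L_0/2$. By (a), the loss is $L_0$-Lipschitz and $(L_0/R)$-smooth.

Since $\psi(g_a)\ge1$, we have $L_1\Phi(g_a)/(L_0g_a)\ge z^2-1\ge z^2/2$. Then (1) gives $L_1\Phi(g)/(L_0g)\ge\lambda z^2/2\ge KT$, which says that $L_0/R\le L_1$. Finally, (b) and (1) show that on the initial sublevel set,
$$\Delta\le\Phi(g)\min\{1,\|\nabla F\|^2/g^2\}\le\Phi(\|\nabla F\|).$$
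Thus $(f,S_1)$ is an instance for every $u$.

Suppose, for a contradiction, that for every $u$ the algorithm has excess risk below $gRT=\Phi(g)/K$ with probability more than $1/2$. Let $N$ bound its number of queries. Choose $c_a,C_a$ so that $d'\ge d/(4J+4)$ and $\max\{N,8T\}\le2^{d'/4}$. This is possible because $T\le\alpha^{-2}$. Let $\mathcal E_u$ be the event that every key in $\mathcal P$ is hit by some query. All probabilities below include the randomness of $u$.

*The event is likely on $S_1$.* Call $\nu\ne o$ *lucky* if it is hit and no in-neighbor of $\nu$ was hit strictly before its first hit. Compare the real run with the run that uses the same coins but has $\nu$ erased. The queries of the second run are independent of $u_\nu$. If $\nu$ is lucky, then by (e) the two runs make the same queries up to and including its first hit.

By (d), each key is therefore lucky with probability at most $N2^{-d'}$. Some key is lucky with probability at most $2TN2^{-d'}\le1/4$.

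If no key is lucky, every hit key is reached from $o$ by a directed path of hit keys. An accurate output then implies $\mathcal E_u$, by (c). Hence $\Pr_{S_1}[\mathcal E_u]\ge1/4$.

*The event is unlikely on $S_0$.* Fix candidate first-hit times $(t_\nu)_{\nu\in\mathcal P}\in[N]^{\mathcal P}$. Simulate the algorithm, answering query $i$ with all keys $\nu\in\mathcal P$ having $t_\nu>i$ erased. In this simulation, the first $i$ queries do not depend on the vectors $u_\nu$ with $t_\nu\ge i$.

Reveal the vectors in order of $t_\nu$ and apply (d). The probability that query $t_\nu$ hits $\nu$ for every $\nu\in\mathcal P$ is at most $2^{-d'|\mathcal P|}$. If the candidates are the real first-hit times, then by (e) the simulation agrees with the real run. A union bound gives
$$\Pr\nolimits_{S_0}[\mathcal E_u]\le(N2^{-d'})^{|\mathcal P|}\le2^{-d'T/8}.$$

*Applying privacy.* Apply (3) to the list of queries for each $u$, and average using Jensen's inequality. This gives
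$$1/4\le e^{m^2\rho}\,2^{-d'T/16}.\tag{5}$$
On the other hand, $\lambda z^2\le2^{J+2}KT$, so
$$m^2\rho\le2\rho+8K^2\lambda^2z^2\bar d\le d\,(2+2^{J+7}K^3\lambda T).$$
Take $\lambda$ small, and then $z_0$ large so that $T$ is large. Since $d'\ge d/(4J+4)$, inequality (5) then fails.

So for some $u$, the excess risk is at least $\Phi(g)/K\ge\lambda^2\Phi(g_a)/K$ with probability at least $1/2$. ∎

## A Missing Proofs from Section 3

### A.1 Privacy and Query Count of Algorithm 1

Because of clipping, the first statistic in a round has sensitivity $2L_0/n$, and each difference has sensitivity $g/(4n)$. This needs no assumption on the loss, if undefined gradients are replaced by zero. Given the earlier outputs, a round therefore has zCDP parameter at most
$$\frac{2L_0^2}{n^2\sigma_g^2}+M_g\cdot\frac{g^2M_g}{32n^2\sigma_g^2}\le\rho_g.$$
By (4) the number of rounds is bounded, and their parameters always sum to at most $\rho$. Hence the sequence of noisy statistics is $\rho$-zCDP. The queries and the output are functions of this sequence.

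A round makes at most $M_g+1\le2L_0/g$ queries. Apart from the output, the total is at most $\sum_{g\in\mathcal G}(z_g^2/1536)(2L_0/g)\le\alpha^{-2}$. ∎

### A.2 Proof of Corollary 1

Apply Theorem 1 with $\Phi(g)=\min\{F_0,(\gamma g)^\kappa\}$, and let $g_0=F_0^{1/\kappa}/\gamma$. The thresholds $g\ge g_0$ contribute at most $2F_0/g_0$ to $\sum_g\Phi(g)/g$. Each of the $O(1+\log_+(g_0/(\alpha L_0)))$ other thresholds contributes at most $F_0/g_0=\gamma F_0^{1-1/\kappa}$. This gives the radius.

Decreasing the modulus cannot increase $g_*$. So (2) gives $g_*\le2L_0\max\{\alpha,\xi\}$, where $Q$ and $\xi$ refer to the monomial $(\gamma g)^\kappa$. There are three cases.

- If $\xi\le\alpha$, then $\chi\le2$.
- If $\alpha<\xi\le1$, then $\xi\le\sqrt Q\,\alpha$, so $\chi=O(1+\log(1+Q)/\bar d)$.
- If $\xi>1$, then $\bar w\in\mathcal S$ already gives $\Delta(\bar w)\le(\gamma L_0)^\kappa$.

The stated bound follows in each case. ∎

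## B Missing Proofs from Section 4

### B.1 Proof of Theorem 2

Let $m=\lfloor\sqrt{d/\rho}\rfloor\in[1,n]$, $g=mL_0/(2n)$ and $R=\Phi(g)/g$. Then $g\ge\alpha L_0/7$. Define $h(w)=g\|w\|^2/(2R)$ for $\|w\|\le R$, and $h(w)=g\|w\|-gR/2$ otherwise.

Use the loss $f(w;x)=h(w)-\langle w,x\rangle$ with $\|x\|\le L_0/8$. It is $L_0$-Lipschitz. Its smoothness constant is $g/R=g^2/\Phi(g)\le L_0^2/\Phi(L_0)\le L_1$.

Draw $u$ uniformly from $\mathcal B_{1/4}(0)$. Let $S_u$ contain $m$ copies of $L_0u/2$ and $n-m$ zeros. Then $F(w)=h(w)-g\langle w,u\rangle$ has minimizer $Ru$, and its initial sublevel set is $\mathcal B_{R\|u\|}(Ru)$. On this set $\|\nabla F\|\le g$, and by (1),
$$\Delta=\tfrac12\Phi(g)\|\nabla F\|^2/g^2\le\Phi(\|\nabla F\|).$$
So $(f,S_u)$ is an instance.

Consider the event that the output is within $e^{-4}R/4$ of $Ru$. On the all-zero dataset, its probability averaged over $u$ is at most $e^{-4d}$, by comparing volumes. By (3) and Jensen's inequality, its average probability on $S_u$ is at most $e^de^{-2d}<1/2$. Outside this event, convexity gives $\Delta\ge e^{-8}\Phi(g)/32=\Omega(\Phi(\alpha L_0))$. ∎

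### B.2 Proof of Lemma 3

Constants denoted by $C$ depend only on $J$.

The function $G$ decreases along a *clock* coordinate $s$ as long as the other coordinates stay near the current keys. A missing key incurs a penalty that pushes the clock backward. A single penalty would need height $T$, and would therefore have Lipschitz constant of order $T$. We instead use $J+1$ levels of keys. At level $j$ the keys have radius about $\Lambda^j$, and the penalty resets after reaching height about $\Lambda^{j+1}$.

**Keys.** Put $P=24J$, $E=PT$, $\ell_j=\Lambda^j$ and $T_j=T/\ell_j$. We take $K\ge P+2$. Write
$$w=\big(s,(y_{j,i})_{0\le j\le J,\ i\in\{0,1\}}\big),\qquad y_{j,i}\in\mathbb R^{d'},$$
and ignore any remaining coordinates.

The keys are the pairs $\nu=(j,t)$ with $0\le j\le J$ and $0\le t<T_j$. The root is $o=(0,0)$. Key $\nu$ has level $j$, position $s_\nu=P\ell_jt$ and block $y_\nu=y_{j,\,t\bmod2}$.

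Draw $u_\nu$ uniformly from the ball of radius $8\ell_j$ about the origin of $\mathbb R^{d'}$. Set
$$r_\nu=\|y_\nu-u_\nu\|/\ell_j,\qquad\mathcal R_\nu=\{w:r_\nu\le4\}.$$
Comparing volumes proves (d). Erasing $\nu$ means replacing $r_\nu$ by $\infty$.

**Scalar functions.** Fix three smooth nonnegative functions:

- $\theta$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
- $q$ is nonincreasing, equals $5-r^2/2$ on $[0,3]$, and vanishes on $[4,\infty)$.
- $p$ is nonincreasing, is constant on $[0,2]$, has slope $-1$ on $[3,17]$, and vanishes on $[18,\infty)$.

Let $b(0)=0$, and let $b'(s)$ be the projection of $s-E+2$ onto $[-1,1]$. Define
$$k(r)=\int_0^r\min\{(x-8)_+,1\}\,dx,\qquad I(s)=\int_{-\infty}^s\big(\theta(x+1)-\theta(x-E)\big)\,dx.$$
Let $\bar s$ be the projection of $s$ onto $[0,E]$. Then $b(s)\ge-\bar s$ and $\bar s\le I(s)\le\bar s+2$. Also $I'\ge0$ everywhere, and $I'=1$ on $[0,E]$.

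**Windows.** For $1\le t<T_j$ and $i\in\{0,1,2,3\}$, put $\tau_{j,t}=(s-s_{j,t})/\ell_j$ and $\theta^i_{j,t}=\theta(\tau_{j,t}-i)$. Set $\theta^i_{j,0}=1$ and $\theta^i_{j,T_j}=0$. Define
$$\phi_{j,t}=\theta^1_{j,t}-\theta^1_{j,t+1},\qquad\omega_{j,t}=\theta^0_{j,t}-\theta^2_{j,t+1},\qquad\zeta_{j,t}=\theta^0_{j,t}-\theta^3_{j,t}.$$
Then $\sum_t\phi_{j,t}=1$ and $0\le\phi_\nu,\zeta_\nu\le\omega_\nu\le1$. Within a level, the supports of the $\omega_\nu$ overlap only for consecutive keys.

Call $(j,t)$ *active* at $s$ if $s_{j,t}+\ell_j\le s\le s_{j,t+1}+2\ell_j$. We omit the lower restriction for the first key of a level, and the upper restriction for the last. Active keys have $\omega_\nu=1$, and inactive keys have $\phi_\nu=\phi_\nu'=0$. Level $j$ has the two active keys $(j,t-1)$ and $(j,t)$ when $\tau_{j,t}\in[1,2]$. Otherwise it has one.

**The function.** Let $v_\nu=\theta(r_\nu-2)$, and define
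$$V_j=\sum_t\phi_{j,t}v_{j,t},\qquad Z_j=\sum_t\zeta_{j,t}(1-v_{j,t}),\qquad A_j=I-P\ell_{j+1}\sum_{1\le t<T_{j+1}}\theta^2_{j+1,t}.$$
The last sum is empty for $j=J$, and we set $Z_{J+1}=0$. For a key $\nu$ of level $j$, put
$$e_\nu=\begin{cases}\mathbf 1[\nu=o]+\sum_t\omega_{0,t}(1-v_{0,t})+Z_1,&j=0,\\[2pt]\sum_t\phi_{j-1,t}(1-v_{j-1,t})+Z_{j+1},&j\ge1.\end{cases}$$
For $j\ge1$, the sum equals $1-V_{j-1}$. The quantity $e_\nu$ switches on a long-range pull toward $u_\nu$.

Let $C_0=1+P\max\theta'$ and $c_j=4+2C_0\sum_{i<j}c_i$. For a constant $\eta\in(0,1/2]$ chosen in Step 3, define
$$U=\sum_{j,t}\ell_j\,\omega_{j,t}\big(q(r_{j,t})+e_{j,t}\,p(r_{j,t})\big),$$
$$G=b(s)+\sum_jc_jA_jV_j-\eta U+\eta\sum_{j,i}\ell_j\,k(\|y_{j,i}\|/\ell_j),$$
$$H=-\eta\sum_t\omega_{0,t}\,e_{0,t}\,p(r_{0,t}),\qquad G_0=G-H.$$

**Step 1: regularity.** In the sum defining $A_j$, a term is nonzero only if $t\le\bar s/(P\ell_{j+1})$. It equals $1$ if $t\le\bar s/(P\ell_{j+1})-1$. Hence
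$$0\le A_j\le2P\ell_{j+1}+2,\qquad|A_j'|\le C_0,\qquad|A_j''|\le C.$$

Say that a function has *scale* $\ell$ if its value, gradient and Hessian are bounded by $C$, $C/\ell$ and $C/\ell^2$. Products preserve this property. At level $j$, the windows and the functions $v_\nu$, $q(r_\nu)$, $p(r_\nu)$ have scale $\ell_j$. The constants do not depend on $d$, because the radial functions are constant or quadratic near their centers.

Locally, at most two keys per level contribute. So $V_j$ and $Z_j$ have scale $\ell_j$, and $e_{j,t}$ has scale $\ell_{\max\{j-1,0\}}$. It follows that $H$ has scale $1$, and that $A_jV_j$ and $U$ have gradient and Hessian bounded by $C\Lambda$. The terms involving $b$ and $k$ are each $1$-Lipschitz and $1$-smooth. This proves (a). We also have $0\le U\le C\ell_J$.

**Step 2: the blocks at a nearly stationary point.** In Steps 2 and 3, fix $w$ with $\|\nabla G(w)\|<\eta/2$.

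Regarded as a function of the separate variables $r_\nu$, the function $G$ is nondecreasing in each. Indeed $A_j\ge0$, while $q$, $p$ and all the $e_\mu$ are nonnegative and nonincreasing in these variables.

Let $\nu$ be an active key of level $j$. All other keys using its block have zero windows at $s$. So the gradient in that block is
$$\lambda_1\frac{y_\nu-u_\nu}{\|y_\nu-u_\nu\|}+\lambda_2\frac{y_\nu}{\|y_\nu\|},\qquad\lambda_1\ge\eta\big(|q'(r_\nu)|+e_\nu|p'(r_\nu)|\big),\quad\lambda_2=\eta\,k'(\|y_\nu\|/\ell_j).$$
A term with zero denominator is zero. If $\lambda_2>0$, then $\|y_\nu\|\ge\|u_\nu\|$, so the two directions have nonnegative inner product. The squared norm of the block gradient is therefore at least $\lambda_1^2+\lambda_2^2$.

From $\lambda_2<\eta/2$ we get $\|y_\nu\|<9\ell_j$, and so $r_\nu<17$. From $\lambda_1<\eta/2$ we get two conclusions. First, $\nu$ is either *held*, meaning $r_\nu<1/2$ and $v_\nu=0$, or *absent*, meaning $r_\nu>3$ and $v_\nu=1$. Second, $\nu$ is held whenever $e_\nu\ge1/2$.

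Call a level held if all its active keys are held. A held level has $V_j=\partial_sV_j=0$. The definition of $e_\nu$ gives three rules.

- **R1.** If some active key of level $0$ is held, then level $0$ is held.
- **R2.** If $j\ge1$ and $V_{j-1}\le1/2$, then level $j$ is held.
- **R3.** If $j,t\ge1$, $\tau_{j,t}\in[1,3]$ and $(j,t)$ is held, then level $j-1$ is held.

These rules imply that $\partial_sV_j\ge0$ for every $j$. A negative derivative would require $\tau_{j,t}\in[1,2]$, with $(j,t)$ held and $(j,t-1)$ absent. For $j=0$ this contradicts R1. For $j\ge1$ it contradicts R3 followed by R2.

**Step 3: the clock at a nearly stationary point.** Differentiating $U$ gives
$$-\partial_sU=\sum_{j\ge1}\sum_t\ell_j\,\omega_{j,t}\,p(r_{j,t})\,\partial_sV_{j-1}+W.$$
In each term of the remainder $W$, the factor $\ell_j$ multiplies the derivative of a window of level $j$ or $j+1$. So $|W|\le C_1$, for a constant $C_1\ge1$ depending only on $J$. Fix $\eta=1/(2C_1)$. Step 2 then gives
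$$\partial_sG\ge b'(s)+\sum_jc_jA_j'V_j-\tfrac12.\tag{6}$$

We claim that every level is held. If $s>E$, all windows are constant and $\partial_sG\ge1$, which is impossible. If $s<0$, the root is active and $e_o\ge1$, so R1 and R2 prove the claim.

Now let $s\in[0,E]$, and suppose $j$ is the highest level that is not held. Then $A_j'=1$. Otherwise some $\tau_{j+1,t}$ would lie in $[2,3]$, and R3 applied to the held level $j+1$ would make level $j$ held. There are two cases.

- If $V_j\ge1/2$, set $i=j$.
- If $V_j<1/2$, then level $j$ has one held and one absent active key. By R1, $j\ge1$. Some $\tau_{j,t}$ lies in $[1,2]$, so $A_{j-1}'=1$. By R2, $V_{j-1}>1/2$. Set $i=j-1$.

In both cases $A_i'V_i\ge1/2$, and the terms of (6) from levels above $i$ are nonnegative. Hence
$$\partial_sG\ge-1+\frac{c_i}2-C_0\sum_{i'<i}c_{i'}-\frac12=\frac12.$$
This contradicts $\|\nabla G(w)\|<\eta/2$ and proves the claim.

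Since every level is held, $\partial_sG=b'(s)+\eta W$. Thus $|b'(s)|<1$, which means $s\in(E-3,E-1)$. In this range all windows are constant, and only the last key $\nu_j$ of each level contributes. The gradient bound gives $\|y_{j,i}\|<9\ell_j$ in every block, including the blocks that no contributing key uses. Therefore
$$G(w)=G_*+\tfrac12(s-E+2)^2+\frac\eta2\sum_j\ell_j\Big(r_{\nu_j}^2+\sum_i\big(\|y_{j,i}\|/\ell_j-8\big)_+^2\Big),$$
where $G_*$ does not depend on $w$ and $-E-C\ell_J\le G_*\le-E+3$. Here $\partial_sG=s-E+2$. Together with the bound $\lambda_1^2+\lambda_2^2$ from Step 2, this gives
$$0\le G(w)-G_*\le\frac{\ell_J}{2\eta}\|\nabla G(w)\|^2\qquad\text{whenever }\|\nabla G(w)\|<\eta/2.\tag{7}$$

**Step 4: function values.** The terms involving $b$ and $k$ are coercive in the coordinates used, and the other terms are bounded. So $G$ attains its minimum, and (7) shows that $\min G=G_*$. Since $G(0)\le C$, we have $G-G_*\le CT$ on the initial sublevel set. This bound proves (b) where $\|\nabla G\|\ge\eta/2$, and (7) proves it elsewhere.

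Let $\mathcal L$ be the set of level-$J$ keys with position at least $E/2$. Suppose $w$ hits none of them. We always have
$$G(w)\ge-\bar s+c_JI(s)V_J-C\ell_J.$$
If $V_J=1$, this is at least $-C\ell_J$. If $V_J<1$, then $w$ hits an active level-$J$ key with position below $E/2$. That key is not the last of its level, so $s\le E/2+(P+2)\ell_J$.

In both cases $G(w)-G_*\ge E/2-C\ell_J$. Since $\ell_J=T/\Lambda$ and $E=PT$, this is at least $T$ when $K$ is large. This proves the first part of (c).

**Step 5: the graph.** For $\mu\ne\nu$, draw an edge $\mu\to\nu$ if there is an $s$ at which $\omega_\nu>0$ and the coefficient of $1-v_\mu$ in $e_\nu$ is positive.

If $w$ does not hit $\nu$, then $v_\nu=1$ and $q(r_\nu)=0$ near $w$. If in addition $\nu\ne o$ and $w$ hits no in-neighbor of $\nu$, then $\omega_\nu e_\nu=0$ near $w$. This proves the first part of (e). Keys of level $0$ enter $G_0$ only through $v_\nu$ and $q(r_\nu)$. So the second part of (e) holds for any set $\mathcal P$ of level-$0$ keys.

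Define the *gap* of a key $\nu$ of level $j\ge1$ to be $[s_\nu-\ell_j,\,s_\nu+4\ell_j]$. Let $\mathcal P$ consist of the level-$0$ keys whose positions lie in $[0,E/2]$ and in no gap. A level-$j$ gap contains at most $5\ell_j/P+1\le6\ell_j/P$ level-$0$ positions, and there are $T/\ell_j$ such gaps. Hence
$$|\mathcal P|\ge T/2-6JT/P=T/4.$$
Position $0$ lies in a gap, so every key in $\mathcal P$ has positive position.

We claim that for each edge $\mu\to\nu$, no key of $\mathcal P$ other than $\nu$ has its position in $(s_\mu,s_\nu]$. We may assume $s_\mu<s_\nu$. Let $\nu$ have level $j$, and let $s$ witness the edge, so that $s>s_\nu$. There are three cases.

- If both keys have level $0$, they are consecutive, and the claim is immediate.
- If $\mu$ has level $j-1$, it is not the last key of that level, because $s_\mu<s_\nu$. So $s\le s_\mu+(P+2)\ell_{j-1}\le s_\mu+\ell_j$, and the interval lies in the gap of $\nu$.
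- If $\mu$ has level $j+1$, then $s\le s_\mu+4\ell_{j+1}$, and the interval lies in the gap of $\mu$.

Finally, take a directed path from $o$ to $\mathcal L$ and a key $\pi\in\mathcal P$. The path starts at position $0$ and ends at a position of at least $E/2$. So some edge $\mu\to\nu$ on it has $s_\mu<s_\pi\le s_\nu$. By the claim, $\nu=\pi$. This completes the proof of (c), and of the lemma. ∎
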